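\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{The circle packing problem: short proofs of the LP and SDP bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anstreicher conjectured formulas for the optimal values of several linear and semidefinite relaxations of the problem of packing equal circles in a square. Khajavirad proved them, along with formulas for relaxations based on clique inequalities. We give a shorter, self-contained proof. The semidefinite bounds come from summing the distance constraints, and one family of points is optimal for both the semidefinite and the clique relaxations, with or without tightened variable bounds. We also show that for five to eight circles, two of the formulas involving clique inequalities need an additional hypothesis. Anstreicher's conjectures are not affected.
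\end{abstract}

\section{Introduction}

Packing $n$ equal circles of largest radius in a square amounts to spreading $n$ points $(x_i,y_i)$, $i\in[n]:=\{1,\dots,n\}$, as far apart as possible:
\begin{equation}\tag{CP}
\max\big\{\gamma:\ (x_i-x_j)^2+(y_i-y_j)^2\ge\gamma\ \ \forall\, i<j,\quad x,y\in[0,1]^n\big\}.
\end{equation}
On numerical evidence, Anstreicher~\cite[Conjectures 4 and 5]{An} proposed closed forms for the optimal values of several linear programming (LP) and semidefinite programming (SDP) relaxations of Problem~(CP). Khajavirad~\cite[Propositions 1 and 3]{Kh} proved these conjectures, and also evaluated four stronger LP relaxations~\cite[Proposition 2]{Kh}; see~\cite{Kh0} for an earlier version. We know of no other proof.

The proof in~\cite{Kh} reduces the basic SDP to two variables by repeated symmetrization and then computes principal minors. Tightened bounds are handled by explicit $LDL^T$ factorizations, and the clique inequalities are verified by solving an integer quadratic program. None of these steps is needed here. Our SDP upper bound is the classical averaging argument of Rankin~\cite{Ra} and Plotkin~\cite{Pl}. For the clique inequalities we use the standard description of the Boolean quadric polytope by moments of random binary vectors~\cite{DL}. The LP upper bounds were already short in~\cite{Kh}, and we reproduce them in our notation. Several of our optimal points also agree with those of~\cite{Kh} on the indices $i\le m$ defined below; the gain lies in how they are extended and verified. No result from the literature is used without proof.

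Sections~\ref{sec:single}, \ref{sec:multi} and~\ref{sec:sdp} treat single-row LPs, multi-row LPs and SDPs, and our three propositions are numbered as in~\cite{Kh}. The conjectures, in the form stated in~\cite{Kh}, require only Proposition~\ref{p1}, Lemma~\ref{lem} and Proposition~\ref{p3}.

\paragraph{Variable bounds.} Each relaxation has a plain version and a version whose bounds are tightened by symmetry. To treat both at once, we write the bounds as
\begin{equation}\label{box}
0\le x\le u,\qquad 0\le y\le v,
\end{equation}
and work throughout in either of the following settings.
\begin{itemize}
\item \emph{Plain:} $n\ge2$ and $u_i=v_i=1$ for all $i$. Put $m=n$ and $h=1$.
\item \emph{Tightened:} $n\ge5$, $u_i=\frac12$ for $i\le\lceil n/2\rceil$, $v_i=\frac12$ for $i\le\lceil n/4\rceil$, and all other entries of $u,v$ are $1$. Put $m=\lceil n/4\rceil=\lfloor (n-1)/4\rfloor+1$ and $h=\frac12$.
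\end{itemize}
In both settings $m\ge2$, and $u_i=v_i=h$ for $i\le m$. A pair $i<j$ is \emph{inner} if $j\le m$, and \emph{outer} otherwise. Outer pairs occur only in the tightened setting, where $2h^2=\frac12$, and they have $v_j=1$.

\paragraph{Order constraints.} Some relaxations also sort the $x$ variables:
\begin{equation}\label{order}
x_i\le x_{i+1},\qquad i\in[n-1]\setminus\{m\}.
\end{equation}

\section{Single-row LP relaxations}\label{sec:single}

\paragraph{The relaxations.} Let $f_{ij}$ be the concave envelope, that is, the least concave majorant, of $(x_i-x_j)^2$ on $[0,u_i]\times[0,u_j]$. Let $g_{ij}$ be that of $(y_i-y_j)^2$ on $[0,v_i]\times[0,v_j]$. Define $\bar f_{ij}$ like $f_{ij}$, but with the domain restricted to $x_i\le x_j$ if $j\le m$ or $i>m$. The relaxations are
\begin{align}
&\max\{\gamma:\ f_{ij}+g_{ij}\ge\gamma\ \ \forall\, i<j,\ \ \eqref{box}\},\label{S1}\\
&\max\{\gamma:\ \bar f_{ij}+g_{ij}\ge\gamma\ \ \forall\, i<j,\ \ \eqref{box},\ \eqref{order}\}.\label{S2}
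\end{align}
In~\cite{Kh}, the plain and tightened versions of~\eqref{S1} are called (TW) and (TWbnd), and those of~\eqref{S2} are called (TWord) and (TWcomb).

\begin{proposition}\label{p1}
In both settings:
\begin{itemize}
\item[(i)] Problem~\eqref{S1} has optimal value $2h^2$.
\item[(ii)] Problem~\eqref{S2} has optimal value $h^2(1+\frac1{m-1})$.
\end{itemize}
\end{proposition}

\begin{proof}
For an inner pair, the constant $h^2$ is a majorant, so $f_{ij},g_{ij}\le h^2$. For any pair, the center of the box is the midpoint of $(v_i,0)$ and $(0,v_j)$, so concavity gives
\begin{equation}\label{mid}
g_{ij}\ge\tfrac12(v_i^2+v_j^2)\ge h^2\qquad\text{at }y=v/2,
\end{equation}
and likewise $f_{ij}\ge h^2$ at $x=u/2$.

\medskip\noindent\textbf{Part (i).} The pair $(1,2)$ gives $\gamma\le2h^2$, and $x=u/2$, $y=v/2$ attains this value.

\medskip\noindent\textbf{Part (ii).} For an inner pair, $\bar f_{ij}=h(x_j-x_i)$, since this affine function majorizes $(x_j-x_i)^2$ on the triangle $0\le x_i\le x_j\le h$ and equals it at the vertices. Some $i<m$ has $x_{i+1}-x_i\le\frac h{m-1}$, and this pair gives the upper bound. To attain it, take $y=v/2$ and $x_i=h\min\{1,\frac{i-1}{m-1}\}$. By~\eqref{mid}, inner pairs have $\bar f_{ij}+g_{ij}\ge\frac{h^2}{m-1}+h^2$, and outer pairs have $\bar f_{ij}+g_{ij}\ge0+\frac12=2h^2$.
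\end{proof}

\section{Multi-row LP relaxations}\label{sec:multi}

\paragraph{The lifted constraints.} Let symmetric matrices $X,Y$ stand for $xx^T,yy^T$. Write
\[
D_{ij}(X):=X_{ii}-2X_{ij}+X_{jj},\qquad \hat x_i:=\frac{x_i}{u_i},\qquad \hat X_{ij}:=\frac{X_{ij}}{u_iu_j},
\]
and define $\hat y,\hat Y$ in the same way using $v$. The clique and SDP relaxations share the constraints\footnote{In~\cite{Kh} these relaxations keep $x,y\in[0,1]^n$ in place of~\eqref{box}. This changes nothing, since our upper bounds for them do not use~\eqref{box}.}
\begin{equation}\label{lift}
D_{ij}(X)+D_{ij}(Y)\ge\gamma\ \ \forall\, i<j,\qquad \hat X_{ii}\le\hat x_i,\ \ \hat Y_{ii}\le\hat y_i\ \ \forall\, i,\qquad\eqref{box}.
\end{equation}
The first-level \emph{RLT inequalities} (from the reformulation-linearization technique) are
\begin{equation}\label{rlt}
\max\{0,\hat x_i+\hat x_j-1\}\le\hat X_{ij}\le\min\{\hat x_i,\hat x_j\}\qquad\forall\, i\le j,
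\end{equation}
together with the same inequalities for $(\hat y,\hat Y)$.

\paragraph{A family of points.} For $q\ge1$, let $R$ be the symmetric $n\times n$ matrix with unit diagonal, with $R_{ij}=-1/q$ on inner pairs and $R_{ij}=0$ on outer pairs. Define the point
\[
P_q:\qquad \hat x_i=\hat y_i=\tfrac12,\qquad \hat X_{ij}=\hat Y_{ij}=\tfrac14(1+R_{ij}),\qquad \gamma=h^2\big(1+\tfrac1q\big).
\]

\begin{lemma}\label{lem}
The point $P_q$ satisfies~\eqref{lift} and the RLT inequalities.
\end{lemma}

\begin{proof}
All entries of $\hat X=\hat Y$ lie in $[0,\frac12]$. This gives~\eqref{rlt}, which includes the diagonal constraints. Next,
\[
D_{ij}(X)=\tfrac12(u_i-u_j)^2+\tfrac12u_iu_j(1-R_{ij}),
\]
and the same holds for $Y$ with $v$. On inner pairs, $D_{ij}(X)=D_{ij}(Y)=\gamma/2$. On outer pairs, $D_{ij}(X)\ge\frac18$, while $D_{ij}(Y)$ is $\frac38$ if $i\le m$ and $\frac12$ otherwise. Their sum is at least $\frac12=2h^2\ge\gamma$.
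\end{proof}

\paragraph{The relaxations.} Padberg's \emph{clique inequalities}~\cite{Pa} are
\begin{equation}\label{clique}
\alpha\sum_{i\in I}\hat x_i-\sum_{i<j\in I}\hat X_{ij}\le\frac{\alpha(\alpha+1)}2,\qquad I\subseteq[n],\quad |I|\ge3,\quad\alpha\in\{1,\dots,|I|-2\}.
\end{equation}
Those with $|I|=3$ are the \emph{triangle inequalities}. The multi-row relaxations are
\begin{align}
&\max\{\gamma:\ \eqref{lift},\ \text{clique inequalities for }(\hat x,\hat X)\text{ and }(\hat y,\hat Y)\},\label{M1}\\
&\max\{\gamma:\ \bar f_{ij}+D_{ij}(Y)\ge\gamma\ \ \forall\, i<j,\ \ \hat Y_{ii}\le\hat y_i\ \ \forall\, i,\ \ \eqref{box},\ \eqref{order},\ \text{triangle inequalities for }(\hat y,\hat Y)\}.\label{M2}
\end{align}
In~\cite{Kh}, the two versions of~\eqref{M1} are called $(\mathrm{MT^{clique}})$ and $(\mathrm{MTbnd^{clique}})$, and those of~\eqref{M2} are called $(\mathrm{MTord^{tri}})$ and $(\mathrm{MTcomb^{tri}})$.

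\begin{proposition}\label{p2}
The multi-row relaxations have the following optimal values.
\begin{itemize}
\item[(i)] For $m\ge3$, Problem~\eqref{M1} has value $h^2(1+\frac1q)$, where $q$ is the largest odd integer with $q\le m$.
\item[(ii)] For $m\ge3$, Problem~\eqref{M2} has value $\frac23h^2(1+\frac1k)$, where $k=\lfloor(m-1)/2\rfloor$.
\item[(iii)] In the tightened setting with $m=2$, that is, $5\le n\le8$, both problems have value $\frac12$ once the RLT inequalities are imposed on their matrix variables.
\end{itemize}
\end{proposition}

\begin{proof}
Let $I\subseteq[m]$ have $2\alpha+1\ge3$ elements. The diagonal constraints and~\eqref{clique} give
\begin{equation}\label{odd}
\sum_{i<j\in I}D_{ij}(X)=2h^2\Big(\alpha\sum_{i\in I}\hat X_{ii}-\sum_{i<j\in I}\hat X_{ij}\Big)\le h^2\alpha(\alpha+1),
\end{equation}
and likewise for $Y$.

\medskip\noindent\textbf{Part (i).} Sum the distance constraints over the pairs in $I=[q]$. By~\eqref{odd}, $\binom q2\gamma\le h^2(q^2-1)/2$, which is the upper bound.

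By Lemma~\ref{lem}, it remains to check the clique inequalities at $P_q$. Shuffle $\frac{q+1}2$ zeros and $\frac{q+1}2$ ones uniformly at random, and let $z_1,\dots,z_m$ be the first $m\le q+1$ of them. Let $z_{m+1},\dots,z_n$ be further independent fair bits. Then $\E z_i=\frac12$, and $\E z_iz_j$ equals $\frac{q-1}{4q}$ on inner pairs and $\frac14$ on outer pairs. Thus $\hat x=\hat y=\E z$ and $\hat X=\hat Y=\E zz^T$. With $S=\sum_{i\in I}z_i$, the slack in~\eqref{clique} is therefore
\[
\tfrac12\,\E\big[(S-\alpha)(S-\alpha-1)\big],
\]
which is nonnegative because $S-\alpha$ is an integer.

\medskip\noindent\textbf{Part (ii).} One of the $k$ gaps $x_3-x_1,\ x_5-x_3,\dots,x_{2k+1}-x_{2k-1}$, say $x_{i+2}-x_i$, is at most $h/k$. Summing the distance constraints over $I=\{i,i+1,i+2\}$ and using~\eqref{odd} for $Y$ gives
\[
3\gamma\le2h(x_{i+2}-x_i)+2h^2\le2h^2\big(1+\tfrac1k\big).
\]
To attain this bound, put $t=\frac13(1+\frac1k)\le\frac23$ and $\gamma=2h^2t$, and take
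\[
(x_i,\hat y_i)=\begin{cases}\big(\frac hk\lfloor\frac{i-1}2\rfloor,\ t\big),&i\le m,\\ (h,\ 1),&i>m,\end{cases}
\qquad \hat Y_{ii}=\hat y_i,\qquad
\hat Y_{ij}=\begin{cases}\frac{x_j-x_i}{2h},&i<j\text{ inner},\\ \frac23,&i<j\text{ outer}.\end{cases}
\]
Inner pairs have $\bar f_{ij}+D_{ij}(Y)=\gamma$. On outer pairs $D_{ij}(Y)$ is $\frac13+\frac t4$ or $\frac23$, whereas $\gamma=\frac t2\le\frac13$. Finally, the left side of the triangle inequality for $i<j<l$ is $3t-(x_l-x_i)/h\le1$ if $l\le m$. It is at most $2t+1-\frac43\le1$ if $j\le m<l$, and at most $3-2=1$ if $j>m$.

\medskip\noindent\textbf{Part (iii).} Adding the two lower bounds in~\eqref{rlt} gives $\hat x_1+\hat x_2-2\hat X_{12}\le1$, so $D_{12}(X)\le\frac14$. In the same way $D_{12}(Y)\le\frac14$, and also $\bar f_{12}\le\frac14$. Hence $\gamma\le\frac12$ in both problems. The point $P_1$ attains this value in~\eqref{M1}, by Lemma~\ref{lem} and the random vector of Part~(i) with $q=1$.

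For~\eqref{M2}, take $(y,Y)$ from $P_1$ and $x=(0,\frac12,\frac14,\dots,\frac14)$. Then $\bar f_{12}=\frac14$. For $i\le2<j$, concavity between $(x_i,0)$ and $(x_i,\frac12)$ gives $\bar f_{ij}\ge\frac18$. With the values of $D_{ij}(Y)$ found in Lemma~\ref{lem}, every pair has $\bar f_{ij}+D_{ij}(Y)\ge\frac12$.
\end{proof}

\begin{remark}\label{rem}
\normalfont In~\cite{Kh}, the value $\frac12$ in Part~(iii) is stated without the RLT inequalities, and in that form it is incorrect. Start from either optimal point above and redefine $(\hat y,\hat Y)=(\E z,\E zz^T)$, where $z_1,z_2$ are as before and $z_3,\dots,z_n$ are the first entries of an independent shuffle of four ones and three zeros. The clique inequalities still hold and $D_{12}(Y)$ is unchanged. On outer pairs, $D_{ij}(Y)$ rises from $\frac38$ to $\frac18+\frac27$, or from $\frac12$ to $\frac47$. Now lower $\hat Y_{12}$ by a small $\varepsilon>0$, and raise $\hat Y_{ij}$ by $\varepsilon$ for every other pair $i<j$. As $|I|\ge3$, no left side in~\eqref{clique} increases, and every distance constraint is now strict at $\gamma=\frac12$. So both optimal values exceed $\frac12$.
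\end{remark}

\begin{remark}
\normalfont In the plain setting, the point in Part~(ii) is that of~\cite{Kh} with one change. The choice $Y_{ij}=\frac{j-i}{4k}$ made there violates the distance constraint of the pair $(1,2)$, so we use $Y_{ij}=\frac12(x_j-x_i)$.
\end{remark}

\section{SDP relaxations}\label{sec:sdp}

\paragraph{The relaxations.} Problems (SDP1) and (SDP2) of~\cite{Kh} are the plain and tightened versions of
\begin{equation}\label{SDP}
\max\{\gamma:\ \eqref{lift},\ \ X\succeq xx^T,\ \ Y\succeq yy^T\}.
\end{equation}

\begin{proposition}\label{p3}
In both settings, Problem~\eqref{SDP} has optimal value $h^2(1+\frac1{m-1})$, with or without the RLT inequalities. That is, (SDP1) has value $1+\frac1{n-1}$ for $n\ge2$, and (SDP2) has value $\frac14\big(1+\frac1{\lfloor(n-1)/4\rfloor}\big)$ for $n\ge5$.
\end{proposition}

\begin{proof}
Take a feasible point and put $s=x_1+\dots+x_m$. From $X\succeq xx^T$ we get $\sum_{i,j\le m}X_{ij}\ge s^2$. Since $X_{ii}\le hx_i$ for $i\le m$,
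\[
\sum_{i<j\le m}D_{ij}(X)=m\sum_{i\le m}X_{ii}-\sum_{i,j\le m}X_{ij}\le mhs-s^2\le\frac{m^2h^2}4.
\]
The same holds for $Y$. Hence $\binom m2\gamma\le m^2h^2/2$, which is the upper bound.

The point $P_{m-1}$ has this value, and by Lemma~\ref{lem} it satisfies~\eqref{lift} and the RLT inequalities. Its matrix $R$ is positive semidefinite, because for every $w\in\mathbb R^n$,
\[
w^TRw=\frac1{m-1}\sum_{i<j\le m}(w_i-w_j)^2+\sum_{i>m}w_i^2.
\]
Therefore $X-xx^T=\frac14\diag(u)R\diag(u)\succeq0$, and likewise $Y-yy^T\succeq0$.
\end{proof}

\section{Key takeaways}

Propositions~\ref{p1} and~\ref{p3} establish the conjectured values for every $n$ in their stated ranges. Proposition~\ref{p2} gives the remaining values of~\cite{Kh}, with the correction for $5\le n\le8$ that Remark~\ref{rem} shows to be necessary.

The proofs also explain why the formulas resemble one another. Each value is determined by the first $m$ points, so tightening the bounds only replaces $n$ by $\lceil n/4\rceil$ and divides the value by four. Moreover, the clique and SDP relaxations both have an optimum of the form $P_q$, with every point at the center of its box. They differ only in how negative a common correlation $-1/q$ they allow among those $m$ points.

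\end{document}
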